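# Achievable Angles Between Block-Sparse Vectors Compressed by Two Nonlinear Encoders: Dimension 1/δ Instead of 1/δ² for Long Blocks

Claude

*Autonomous unpublished manuscript*

*Abstract*—Consider unit vectors in $\mathbb R^p$ made of $b$ blocks of length $n$, at most $K$ of them nonzero. A sensing matrix that preserves the cosines of all angles between such vectors to within $\delta\le1/2$ needs at least of order $\min\{p,Kn/\delta^2\}$ rows. We show that this quadratic cost can be avoided by compressing the two vectors with two different nonlinear maps. The cosine is still read from a single inner product. If $n\ge\delta^{-1}\ln(eb/K)\ln^3(1/\delta)$, the smallest possible dimension has exact order $\min\{p,Kn/\delta\}$. For every block length it equals $\min\{p,\,Kn/\delta+K/\delta^2\}$ up to powers of $\ln(p/\delta)$. In particular, at most logarithmic factors can be gained for ordinary sparse vectors. We also study compressed vectors whose own angle $\alpha$ follows the original angle $\theta$ with a known attenuation, $|(1+\eta)\cos\alpha-\cos\theta|\le\delta$, where $\delta\le\eta\le1$. When $n$ is at least a large constant times $K\ln(eb)/\delta$, the required dimension has order $\min\{p,Kn/(\eta\delta)\}$, up to a factor $\ln(e\eta/\delta)$. Applications to compressed-domain interference and to the approximate rank of Gram matrices are given.

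*Index Terms:* Compressive sensing; restricted isometry property (RIP); block sparsity; dimensionality reduction; approximate rank; Grothendieck's inequality.

## I. INTRODUCTION

Many compressive sensing systems detect, classify or compare signals without reconstructing them. Their performance depends on how faithfully the angle between two compressed vectors reflects the original angle. Chang and Wu [1] studied the angles achievable under the norm and distance constraints of the restricted isometry property (RIP), and used their bounds to reduce the number of measurements in several tasks. For a fixed well-conditioned matrix, sharp bounds follow from the generalized Wielandt inequality [2].

This paper considers the underlying design question. How small can the compressed dimension be if all angles are to be recovered, to a given accuracy, from inner products in the compressed domain?

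We use the block-sparse model [3], [4]. Let $p=bn$ and $1\le K\le b$. Write $u\in\mathbb R^p$ as $(u_1,\dots,u_b)$ with $u_i\in\mathbb R^n$, and set

$$\Sigma=\{u:\ \|u\|=1,\ \text{at most } K \text{ blocks } u_i \text{ are nonzero}\}.\tag{1.1}$$

Ordinary sparsity is the case $n=1$. We seek maps $f,g:\Sigma\to\mathbb R^m$ such that

$$|\langle f(u),g(v)\rangle-\cos\angle(u,v)|\le\delta\qquad\text{for all }u,v\in\Sigma.\tag{1.2}$$

One may think of $f$ as encoding signals and $g$ as encoding templates or queries. The standard solution is $f=g=\Phi$, where $\Phi$ has the RIP on vectors with $2K$ nonzero blocks. A Gaussian matrix achieves this with

$$m=O\!\left(\frac{Kn+K\ln(eb/K)}{\delta^2}\right)\tag{1.3}$$

rows [3]–[5]. The factor $\delta^{-2}$ is also that of the Johnson–Lindenstrauss lemma, where it is unavoidable for worst-case point sets [6], [7].

We show that the two terms in (1.3) behave differently. The positions of the active blocks cost $\delta^{-2}$, up to logarithms, but their contents cost only $\delta^{-1}$. Throughout, $0<\delta\le1/2$, and $c,C$ denote positive absolute constants that may change from line to line. The contributions are as follows.

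1. *Achievability.* Requirement (1.2) can always be met with
$$m\le C\left(\frac{Kn}{\delta}+\frac{K\ln(eb/K)\ln^3(1/\delta)}{\delta^2}\right).$$
The main tool is an exact expansion of the Euclidean inner product into inner products of short vectors with bounded entries.

2. *Optimality.* Every pair of maps satisfying (1.2) has
$$m\ge c\min\left\{p,\ \frac{Kn}{\delta}+\frac{K}{\delta^2\ln^4(K/\delta)}\right\}.$$
No linearity, continuity or norm bound is assumed. The two bounds agree up to constants for long blocks, and up to logarithmic factors in all cases.

3. *Angles between the compressed vectors.* Suppose the compressed cosine must equal $\cos\angle(u,v)$, to within $\delta$, after multiplication by $1+\eta$, where $\delta\le\eta\le1$. For $n\ge CK\ln(eb)/\delta$, the optimal dimension has order $\min\{p,Kn/(\eta\delta)\}$ up to a factor $\ln(e\eta/\delta)$. Thus a small known attenuation can be exchanged for dimension.

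Section II formulates the problem and gives the expansion. Sections III and IV derive the upper and lower bounds. Section V compares them with each other and with earlier work. Section VI gives applications, and Section VII concludes. The longer proofs are in the appendix.

## II. PROPOSED TWO-ENCODER FORMULATION

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_F$ and $\|\cdot\|_*$ for Frobenius and nuclear norms. The unit ball of $\mathbb R^n$ is $B^n$, and $[N]=\{1,\dots,N\}$. The notation $X\lesssim Y$ means $X\le CY$.

*A. Problem Formulation*

***Definition 2.1:*** Maps $f,g:\Sigma\to\mathbb R^m$ satisfying (1.2) form a *$\delta$-pair* of dimension $m$. The pair has *attenuation* $\eta$ if also $\|f(u)\|^2,\|g(u)\|^2\le1+\eta$ on $\Sigma$. Let $m(\delta)$ be the least dimension of a $\delta$-pair, and $m(\delta,\eta)$ the least dimension of one with attenuation $\eta$. □

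To explain the term, append two coordinates, one used only by $f$ and one only by $g$, so that every squared norm equals $1+\eta$. The angles $\theta=\angle(u,v)$ and $\alpha=\angle(f(u),g(v))$ then satisfy

$$|(1+\eta)\cos\alpha-\cos\theta|\le\delta.\tag{2.1}$$

Conversely, any maps satisfying (2.1) can be normalized to a $\delta$-pair with attenuation $\eta$. A $\delta$-pair with $f=g$ automatically has attenuation $\delta$. The identity map shows that $m(\delta)\le m(\delta,\eta)\le p$.

*B. Proposed Approach via Flat Expansion*

Suppose that each block is stored on its own set of coordinates, and that any two sets overlap in a fraction $\delta$ of their elements. Random sets in a space about $1/\delta$ times larger have this property. If the stored vectors have no unusually large entries, different blocks interfere by only $O(\delta)$.

A linear map cannot keep all vectors of a block this flat, since some vector will concentrate on an overlap. Removing the large entries restores flatness but changes the inner products within the block. The next theorem repairs this damage exactly, with corrections whose weights decay faster than their lengths grow.

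***Theorem 2.2:*** There is an absolute integer constant $L$ with the following property. For every $n$, put $N_j=2^jLn$. There are maps $\phi_j,\psi_j:B^n\to[-1,1]^{N_j}$, $j\ge0$, such that

$$\langle x,y\rangle=L\sum_{j\ge0}8^{-j}\,\frac{\langle\phi_j(x),\psi_j(y)\rangle}{N_j}\qquad\text{for all }x,y\in B^n.\tag{2.2}$$

*[Proof]:* See Appendix. □

## III. DERIVATION OF THE UPPER BOUNDS

*A. Case I: Unrestricted Attenuation*

We first treat vectors whose block norms have a common bound. The numbers of active blocks in the two vectors may differ.

***Lemma 3.1:*** Let $1\le k\le k'\le b$ and $\varepsilon>0$. There are maps $f,g$ into a space of dimension at most

$$C\left(\frac{k'n}{\varepsilon}+\frac{k'^2\ln(eb/k')}{k\varepsilon^2}\right)\tag{3.1}$$

with the following property. If $u$ has at most $k$ nonzero blocks, $v$ has at most $k'$, and all blocks have norm at most one, then $|\langle f(u),g(v)\rangle-\langle u,v\rangle|\le8L\varepsilon k$.

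*[Proof]:* See Appendix. □

Grouping the blocks of a general vector by size gives the main construction.

***Theorem 3.2:*** For all $b,n,K$ and $0<\delta\le1/2$,

$$m(\delta)\le C\left(\frac{Kn}{\delta}+\frac{K\ln(eb/K)\ln^3(1/\delta)}{\delta^2}\right).\tag{3.2}$$

*[Proof]:* See Appendix. □

*B. Case II: Prescribed Attenuation*

To keep the norms near one, we first spread each block isometrically over about $n/\eta$ coordinates. Only a fraction $O(\eta)$ of its energy then needs correction.

***Theorem 3.3:*** If $\delta\le\eta\le1$ and $n\ge CK\ln(eb)/\delta$, then

$$m(\delta,\eta)\le C\,\frac{Kn}{\eta\delta}.\tag{3.3}$$

*[Proof]:* See Appendix. □

## IV. DERIVATION OF THE LOWER BOUNDS

*A. Case I: Unrestricted Attenuation*

The first term of (3.2) is forced by a topological argument. For the second, we extract the bilinear part of an arbitrary $\delta$-pair and test it on correlated random sparse vectors.

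***Theorem 4.1:*** For all $b,n,K$ and $0<\delta\le1/2$, the following results hold.

(1) $m(\delta)\ge Kn\min\{\lfloor b/K\rfloor,\lceil1/\delta\rceil-1\}\ge\frac12\min\{p,Kn/\delta\}$.

(2) $m(\delta)\ge c\min\{p,\ K\delta^{-2}\ln^{-4}(K/\delta)\}$.

*[Proof]:* See Appendix. □

*B. Case II: Prescribed Attenuation*

Between two different blocks, accuracy $\delta$ limits the sum of the singular values of the bilinear part. Attenuation $\eta$ limits the contribution of those much larger than $\eta$. Together they give a converse to Theorem 3.3.

***Theorem 4.2:*** For all $b,n,K$ and $\delta\le\eta\le1$,

$$m(\delta,\eta)\ge c\min\left\{p,\ \frac{Kn}{\eta\delta\ln(e\eta/\delta)}\right\}.\tag{4.1}$$

*[Proof]:* See Appendix. □

## V. DISCUSSIONS

*A. The Optimal Dimension*

Theorems 3.2 and 4.1 immediately give the following.

***Corollary 5.1:*** If $n\ge\delta^{-1}\ln(eb/K)\ln^3(1/\delta)$, then

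$$\tfrac12\min\{p,Kn/\delta\}\le m(\delta)\le C\min\{p,Kn/\delta\}.\tag{5.1}$$

For every $n$, $m(\delta)$ is within a factor $C\ln^4(p/\delta)$ of $\min\{p,\,Kn/\delta+K/\delta^2\}$. □

The gain in (5.1) requires the encoders to be different, by (4.1) with $\eta=\delta$. It also requires nonlinearity, by the standard trace argument behind the Welch bound [9], [10].

***Proposition 5.2:*** A $\delta$-pair of linear maps $f=\Phi$, $g=\Psi$ has $m\ge c\min\{p,Kn/\delta^2\}$.

*[Proof]:* Form $h=\lfloor b/K\rfloor$ groups of $K$ blocks, each of dimension $d=Kn$, and restrict $\Phi^T\Psi$ to them. Every $d\times d$ block of $\Phi^T\Psi-I$ has norm at most $\delta$. The restricted matrix therefore has trace at least $hd/2$ and squared Frobenius norm at most $4hd+h^2d\delta^2$. Now use

$$\operatorname{rank}X\ge(\operatorname{tr}X)^2/\|X\|_F^2.\tag{5.2}$$
□

*B. Connection to Previous Works*

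The optimal dimension for worst-case finite sets was determined by Larsen and Nelson [6], Alon and Klartag [7], and Jain [8]. Alon and Klartag also allow two encoders, and obtain dimension $O(\delta^{-2}\ln(2+\delta^2N))$ for $N$ points. Applied to a net of $\Sigma$, this does not improve the term $Kn/\delta^2$ in (1.3). Asymmetric linear projections have been used to reduce variance [11], but they are subject to Proposition 5.2.

Among lower bounds, Iwen, Tavakoli and Schmidt [12] show that nonlinear low-distortion embeddings of sparse vectors need the usual dimension at constant distortion. Alon's bound for perturbed identity matrices [10] covers $K=n=1$, and is sharper there than Theorem 4.1(2). The point of that theorem is the product of $K$ and $\delta^{-2}$. Lower bounds for arbitrary encoder pairs have also been obtained for a different similarity, the maximum inner product [13].

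Several ingredients of our proofs are borrowed.

- Representing an inner product by bounded functions is a form of Grothendieck's inequality. Feeding the error back as a new inner product appears in Blei's proof [14]. Iterated truncation is also how Lyubarskii and Vershynin compute Kashin representations [15]. Theorem 2.2 adds finite lengths, proportional to $n$, that grow more slowly than the weights decay.
- The hashing follows sparse embeddings [16] and expander sketches [17].
- Bounding a linear coefficient by truncating a noise expansion is the device in Pisier's estimate of the $K$-convexity constant [18]. A related polynomial argument was used by Razborov [19].

## VI. APPLICATIONS

*A. Compressed-Domain Interference*

Suppose that $b$ users share an additive channel of dimension $m$, and that user $i$ holds a vector $u^{(i)}$ supported on block $i$. Take a $\delta$-pair for $K=1$, extended by positive homogeneity. The receiver observes $y=\sum_if(u^{(i)})$. For every unit template $v$ in block $j$,

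$$|\langle y,g(v)\rangle-\langle u^{(j)},v\rangle|\le\delta\sum_i\|u^{(i)}\|.\tag{6.1}$$

Unlike the projection method analyzed in [1], this needs no knowledge of which users interfere.

If $n\ge C\ln(eb)/\delta$, Theorem 3.3 with $\eta=1$ achieves the leakage level $\delta=O(n/m)$ while at most doubling each user's energy. With linear encoders and $m\le cp$, Proposition 5.2 forces $\delta\ge c\sqrt{n/m}$.

*B. Approximate Rank of Gram Matrices*

The $\delta$-approximate rank of a matrix is the least rank of a matrix within $\delta$ of it in every entry. For a Gram matrix, requiring the approximation to be positive semidefinite can cost a factor of order $1/\delta$.

***Corollary 6.1:*** For every $0<\delta\le1/6$ there is a finite Gram matrix of unit vectors, with $\delta$-approximate rank $r$, whose positive semidefinite entrywise $\delta$-approximations all have rank at least $cr/\delta$.

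*[Proof]:* Take $K=1$, $b=\lceil\delta^{-2}\rceil$, $n$ as in (5.1), and the Gram matrix of a finite $\delta$-net of $\Sigma$. Then $r\le Cn/\delta$. A positive semidefinite approximation of rank $m$ assigns a vector in $\mathbb R^m$ to each net point. Rounding to the net gives a $3\delta$-pair with $f=g$. Hence $m\ge cn/\delta^2$ by (4.1). □

## VII. CONCLUSIONS

For long blocks, two nonlinear encoders recover all cosines between block-sparse vectors in dimension of order $\min\{p,Kn/\delta\}$, and this is optimal. For arbitrary block lengths the optimal dimension is determined up to logarithmic factors. For sufficiently long blocks, so is the exchange between attenuation and dimension.

The logarithmic gaps remain open. In particular, the loss of $\ln^4(K/\delta)$ in Theorem 4.1(2) leaves the dependence on $\delta$ undecided for ordinary sparsity when $K$ is exponentially large in $1/\delta$. Our rotations and hash functions are chosen probabilistically, and we do not give explicit ones.

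## APPENDIX: SUPPORTING TECHNICAL PROOFS

Let $\gamma$ denote a standard Gaussian vector, and let $w(X)=\mathbb E\sup_{x\in X}\langle\gamma,x\rangle$. Write $\gamma_\rho=\rho\gamma+\sqrt{1-\rho^2}\,\tilde\gamma$, where $\tilde\gamma$ is an independent standard Gaussian vector. Replacing $\gamma$ by $\gamma_\rho$ and averaging over $\tilde\gamma$ multiplies the degree-$k$ Hermite component of a function by $\rho^k$.

We use three standard facts.

- **(F1)** The union of the unit balls of $T$ subspaces of dimension $k$ has $w\le\sqrt k+\sqrt{2\ln T}$. This follows from Gaussian concentration [5].
- **(F2)** A binomial variable with mean $\mu$ is at least $t$ with probability at most $2^{-t}$, provided $t\ge2e\mu$.
- **(F3)** Let $X_i$ be independent positive semidefinite matrices of size at most $P$, where $P\ge2$. If $\|X_i\|\le r$ and $\|\sum\mathbb EX_i\|\le4r$, then $\|\sum X_i\|\le C_1r\ln(2P)$ except with probability $P^{-6}$. Here $C_1\ge1$ is absolute. This is the matrix Chernoff bound [20, Theorem 1.1].

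***Lemma A.1:*** If $X,Y\subset B^N$ and $U$ is a uniformly random orthogonal matrix, then

$$\mathbb E\sup_{x\in X,\,y\in Y}\langle Ux,y\rangle\le C_0\,\frac{w(X)+w(Y)}{\sqrt N}$$

for an absolute constant $C_0$.

*[Proof]:* This is the usual orthogonal form of Chevet's inequality. For a standard Gaussian matrix $G$ in place of $U$, the expectation is at most $C(w(X)+w(Y))$ [5, Theorem 8.7.1]. In the polar decomposition $G=U|G|$, the factors are independent and $U$ is uniform. Moreover, $\mathbb E|G|=c_NI$ with $c_N\ge c\sqrt N$. Apply Jensen's inequality to $|G|$. □

***Lemma A.2:*** Let $\Gamma(\rho)=\sum_{k\ge0}c_k\rho^k$, where $|c_k|\le\delta M$ for $k\ge2$ and $M\ge2$.

(1) If $|\Gamma|\le\delta$ on $[0,1/2]$, then $|c_1|\lesssim\delta\ln^2M$.

(2) If $|\Gamma|\le\delta$ on $[-1/2,1/2]$, then $|c_1|\lesssim\delta\ln M$.

*[Proof]:* Truncate the series at degree $r=\lceil\log_2M\rceil$. The tail is at most $\delta$ for $|\rho|\le1/2$, so the resulting polynomial is bounded by $2\delta$ on the interval in question. Markov's polynomial inequality gives $|c_1|\le8r^2\delta$ in case (1). Bernstein's gives $|c_1|\le4r\delta$ in case (2). □

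***Lemma A.3:*** Given a $\delta$-pair and $\delta_1>\delta$, there are continuous, odd, positively homogeneous maps $f,g$ on $\mathbb R\Sigma$, of the same dimension, with

$$|\langle f(u),g(v)\rangle-\langle u,v\rangle|\le\delta_1\|u\|\|v\|.$$

Any attenuation bound is preserved.

*[Proof]:* Cover $\Sigma$ by finitely many open balls of radius $(\delta_1-\delta)/2$ centered in $\Sigma$. Interpolate the values at the centers by a subordinate partition of unity. Take odd parts and extend homogeneously. On $\Sigma$, only convex combinations and sign changes have been used, so both bounds follow. □

*A. Proof of Theorem 2.2*

Put $\tau=1/72$ and $\kappa=\tau/(4C_0)$. For $N$ divisible by $L$, let $\mathcal S_N$ be the set of $(N/L)$-sparse vectors in $B^N$. By (F1),

$$w(\mathcal S_N)\le\sqrt{N/L}\,\big(1+\sqrt{2\ln(eL)}\big).$$

Fix $L$ so large that this is at most $\kappa\sqrt N$. Call $X\subset B^N$ *thin* if $w(X)\le\kappa\sqrt N$.

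Let $X,Y\subset B^N$ be thin. Apply Lemma A.1 to $(X,\mathcal S_N)$ and $(Y,\mathcal S_N)$, and add the two bounds. We obtain an orthogonal $U$ such that, for every $z\in X\cup Y$, the $N/L$ largest entries of $Uz$ in magnitude have joint norm at most $\tau$.

For $x\in X$ and $y\in Y$, write $Ux=a+z$ and $Uy=a'+z'$, where $z,z'$ consist of these largest entries. Then

$$z,z'\in\tau\mathcal S_N,\qquad\|a\|,\|a'\|\le1,\qquad\|a\|_\infty,\|a'\|_\infty\le\sqrt{L/N}.$$

Define vectors in $B^{2N}$ by

$$x^+=\tfrac13(z/\tau,\ a),\qquad y^+=\tfrac13(Uy,\ z'/\tau).$$

Here $x^+$ depends only on $x$, and $y^+$ only on $y$. Since $9\tau=1/8$,

$$\langle x,y\rangle=\langle a,a'\rangle+\langle z,Uy\rangle+\langle a,z'\rangle=\langle a,a'\rangle+\tfrac18\langle x^+,y^+\rangle.\tag{A.1}$$

The set $X^+$ of all $x^+$ is again thin. Indeed, $a=Ux-z$ gives

$$w(X^+)\le\tfrac13\big(w(\mathcal S_N)+w(X)+\tau w(\mathcal S_N)\big)\le\kappa\sqrt N.$$

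Likewise $w(Y^+)\le\frac23\kappa\sqrt N$. The step can therefore be repeated in dimension $2N$.

Start from $X=Y=B^n\subset\mathcal S_{Ln}$. At stage $j$ the dimension is $N_j$, and we set $\phi_j=\sqrt{N_j/L}\,a$ and $\psi_j=\sqrt{N_j/L}\,a'$. After $J$ applications of (A.1), the remainder is at most $8^{-J}$ in magnitude. This proves (2.2). □

*B. Proof of Lemma 3.1*

*Step 1: A hash function.* Let $0<\zeta<1$, let $Q=\lceil11k'/\zeta\rceil$, and let

$$N\ge\frac{3k'\ln(eb/k')}{\zeta k}.\tag{A.2}$$

Consider a map $\chi:[b]\times[N]\to[Q]$ and sets $S,S'\subset[b]$ with $|S|\le k$ and $|S'|\le k'$. Call $(i,t)\in S\times[N]$ *crowded* if $\chi(i,t)=\chi(i',t)$ for some $i'\ne i$ in $S\cup S'$. We claim that some $\chi$ has at most $2\zeta kN$ crowded pairs for every such $S,S'$.

Choose $\chi$ uniformly at random. For each $t$, reveal its values first on $S'\setminus S$ and then, one at a time, on $S$. Count a hit whenever an element of $S$ receives a value already seen for that $t$. The number of crowded pairs is at most twice the number of hits.

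The number of hits is dominated by a binomial variable with $kN$ trials and success probability $2k'/Q$. By (F2), it reaches $\zeta kN$ with probability at most $2^{-\zeta kN}$. There are at most $(eb/k')^{2k'}$ pairs $S,S'$, so (A.2) proves the claim.

*Step 2: Bounded arrays.* Given vectors $a^i\in[-1,1]^N$ for $i\in S$, form an $N\times Q$ table $T$. Its entry $(t,q)$ is $a^i_t$ if $i$ is the only element of $S$ with $\chi(i,t)=q$. All other entries are zero. Form $T'$ in the same way from vectors $a'^i\in[-1,1]^N$, $i\in S'$.

Write $\langle T,T'\rangle$ as a sum over $(i,t)\in S\times[N]$. An uncrowded pair contributes $a^i_ta'^i_t$ if $i\in S'$, and zero otherwise. A crowded pair contributes a number in $[-1,1]$. Hence

$$\Big|\frac{\langle T,T'\rangle}{N}-\sum_{i\in S\cap S'}\frac{\langle a^i,a'^i\rangle}{N}\Big|\le4\zeta k.\tag{A.3}$$

*Step 3: Summing the levels.* Let $S,S'$ be the block supports of $u,v$, and put $\zeta_j=4^j\varepsilon$. When $\zeta_j<1$, apply Step 2 with $\zeta=\zeta_j$ to the vectors $\phi_j(u_i)$ and $\psi_j(v_i)$. To meet (A.2), first repeat all their coordinates equally often, as few times as possible. This does not change normalized inner products. Scale both tables by $(L8^{-j}/N)^{1/2}$.

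By (A.3), level $j$ of (2.2) is reproduced with error at most $4L8^{-j}\zeta_jk$. Omit the levels with $\zeta_j\ge1$, for which this error bound holds trivially. Concatenating the tables gives total error at most $8L\varepsilon k$. The total dimension is at most

$$\sum_{j\ge0}\left(2^jLn+\frac{3k'\ln(eb/k')}{4^j\varepsilon k}\right)\frac{12k'}{4^j\varepsilon},$$

which is bounded by (3.1). □

*C. Proof of Theorem 3.2*

Rank the blocks of $u\in\Sigma$ by decreasing norm. For $1\le2^r\le K$, let $u^{[r]}$ consist of the blocks of ranks $2^r,\dots,2^{r+1}-1$. Let $\mu_r$ be the norm of the block of rank $2^r$. Define $v^{[s]}$ and $\nu_s$ in the same way. Comparing each $\mu_r$ with the blocks of rank in $(2^{r-1},2^r]$ gives

$$\sum_r2^r\mu_r^2\le2,\qquad\sum_s2^s\nu_s^2\le2.$$

By Cauchy–Schwarz, for each $d\ge0$,

$$\sum_{|r-s|=d}2^{\min(r,s)}\mu_r\nu_s\le4\cdot2^{-d/2}.\tag{A.4}$$

Put $D=\lceil\log_2(1/\delta)\rceil$ and

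$$\varepsilon_d=\delta\,(2^{d/4}+2^{d/2}/D).$$

For each pair $(r,s)$ with $d=|r-s|\le2D$, apply Lemma 3.1 to $u^{[r]}/\mu_r$ and $v^{[s]}/\nu_s$. Use $k=2^{\min(r,s)}$, $k'=2^{\max(r,s)}$ and $\varepsilon=\varepsilon_d$, exchanging the two encoders if $r>s$. Multiply the outputs by $\mu_r$ and $\nu_s$, encode zero pieces by zero, and concatenate over $(r,s)$.

An omitted pair satisfies $|\langle u^{[r]},v^{[s]}\rangle|\le2^{\min(r,s)}\mu_r\nu_s$. By (A.4), the total error is at most

$$32L\sum_{d\le2D}\varepsilon_d2^{-d/2}+4\sum_{d>2D}2^{-d/2}\lesssim\delta.$$

For fixed $d$, each dyadic $k'\le K$ occurs at most twice. Over these values, $\sum k'\le2K$ and $\sum k'\ln(eb/k')\lesssim K\ln(eb/K)$. The dimension is therefore at most

$$C\sum_{d\le2D}\left(\frac{Kn}{\varepsilon_d}+\frac{2^dK\ln(eb/K)}{\varepsilon_d^2}\right)\lesssim\frac{Kn}{\delta}+\frac{D^3K\ln(eb/K)}{\delta^2}.$$

Dividing $\delta$ by an absolute constant completes the proof. □

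*D. Proof of Theorem 3.3*

Assuming $n\ge K\ln(eb)/\delta$, we construct a $C\delta$-pair with attenuation $C\eta$. The theorem follows on dividing $\delta$ and $\eta$ by a constant.

*Step 1: Superposition.* Suppose each unit $x\in\mathbb R^n$ is assigned arrays $\phi(x),\psi(x)\in(\mathbb R^s)^N$, where $N\ge n$. Suppose each of the $N$ cells of each array has squared norm at most $\omega/N$.

Fix an integer $Q\ge1$. By (F2) and a union bound, there is $\chi:[b]\times[N]\to[Q]$ such that, for all $i\ne i'$, the equality $\chi(i,t)=\chi(i',t)$ holds for at most $6N/Q+3\ln(eb)$ values of $t$.

Encode $u$ in dimension $NsQ$ by adding cell $t$ of $\|u_i\|\phi(u_i/\|u_i\|)$ into position $(t,\chi(i,t))$, for each nonzero block. Encode $v$ in the same way using $\psi$. Since $\sum_i\|u_i\|$ and $\sum_i\|v_i\|$ are at most $\sqrt K$, the terms involving distinct blocks contribute at most

$$\omega\,(6K/Q+3\delta)\tag{A.5}$$

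in magnitude to the inner product. The same bound holds for their contribution to each squared norm.

*Step 2: Spreading a block.* Put

$$M=\lceil1/\eta\rceil,\qquad s=\lceil\ln(eM)\rceil,\qquad k=\lceil n/s\rceil,\qquad N=Mk.$$

Since $s\le M\le n$, we have $N\ge n$ and $Mn\le Ns\le2Mn$. By (F1), the vectors in $B^{Ns}$ supported on $k$ cells form a set with $w\lesssim\sqrt n$. Lemma A.1 then gives an isometry $U:\mathbb R^n\to(\mathbb R^s)^N$ such that

$$|\langle Ux,z\rangle|\le\tau\|x\|\|z\|$$

whenever $z$ is supported on $k$ cells, where now $\tau^2=C/M\lesssim\eta$.

For unit $x,y$, write $Ux=a+z$ and $Uy=a'+z'$, where $z,z'$ consist of the $k$ cells of largest norm. Then $\|a\|\le1$, $\|z\|\le\tau$ and $\|U^Tz\|\le\tau^2$. Each cell of $a$ has squared norm at most $\tau^2/k=C/N$. The same bounds hold for $a'$ and $z'$. Direct expansion gives

$$\langle x,y\rangle=\langle a,a'\rangle+3\tau^2\langle x^+,y^+\rangle,\tag{A.6}$$

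where

$$x^+=\tfrac1{\sqrt3}(U^Tz/\tau^2,\ x,\ z/\tau),\qquad y^+=\tfrac1{\sqrt3}(y,\ U^Tz'/\tau^2,\ -z'/\tau).$$

These vectors lie in the unit ball of a space of dimension $n^+\in[n,4Mn]$.

*Step 3: Encoding.* Apply Step 1 to $a,a'$ with $Q=\lceil K/\delta\rceil$. This uses dimension $O(Kn/(\eta\delta))$, and (A.5) is $O(\delta)$.

Expand the last term of (A.6) by Theorem 2.2, splitting each coefficient equally between the two sides. Level $j$ has $2^jLn^+$ scalar cells and parameter $\omega_j=3\tau^2L8^{-j}\lesssim\eta8^{-j}$.

- If $4^j\le\eta/\delta$, apply Step 1 with $Q_j=\lceil K\eta4^{-j}/\delta\rceil$. The dimension is $O(2^{-j}Kn/\delta)$, and (A.5) is $O(2^{-j}\delta)$.
- Otherwise omit the level. The error is at most $\omega_j\lesssim2^{-j}\delta$.

The concatenated maps have error $O(\delta)$ and dimension $O(Kn/(\eta\delta))$. Their squared norms are at most $1+\sum_j\omega_j+C\delta\le1+C\eta$. □

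*E. Proof of Theorem 4.1*

*Part (1).* Let $h=\min\{\lfloor b/K\rfloor,\lceil1/\delta\rceil-1\}$. Choose $h$ disjoint groups of $K$ blocks, spanning orthogonal subspaces $V_1,\dots,V_h$. Apply Lemma A.3 with $h\delta_1<1$.

The map $(x_1,\dots,x_h)\mapsto\sum_if(x_i)$ is continuous and odd on $\bigoplus_iV_i$. If $m<hKn$, the Borsuk–Ulam theorem gives a nonzero point at which it vanishes. Let $x_j$ be a component of largest norm at this point. Then

$$0=\Big\langle\sum_if(x_i),\,g(x_j)\Big\rangle\ge(1-h\delta_1)\|x_j\|^2>0,$$

a contradiction.

*Part (2).* Let $P=\min\{p,\lfloor c_0K\delta^{-2}\ln^{-4}(K/\delta)\rfloor\}$, with $c_0$ a small absolute constant. Part (1) gives $m\ge K$, so we may assume $P>K$. Suppose for a contradiction that $m\le P/2$. Put $q=P/K$ and $\Lambda=\ln(2P)\lesssim\ln(K/\delta)$.

We use only $K$-sparse vectors on the first $P$ coordinates. Apply Lemma A.3, and continue to write $\delta$ for the error, which has at most doubled.

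*Step 1: The bilinear part.* Let $x_1,\dots,x_K$ be independent and uniform on $\{\pm e_1,\dots,\pm e_P\}$. Let $\mu$ be the law of $u=K^{-1/2}\sum_ix_i$, so that $\mathbb Euu^T=I/P$. Put

$$\Delta(u,v)=\langle f(u),g(v)\rangle-\langle u,v\rangle.$$

For every coupling of two vectors with law $\mu$,

$$|\mathbb E\Delta(u,v)|\le\delta\,\mathbb E\|u\|\|v\|\le\delta.\tag{A.7}$$

On $L_2(\mu)$, the kernel $\Delta$ has rank at most $2P$ and Hilbert–Schmidt norm at most $\delta$. Its singular value decomposition gives odd vector-valued maps $F,G$ on the finite support of $\mu$ with

$$\Delta(u,v)=\langle F(u),G(v)\rangle,\qquad\mathbb E\|F\|^2=\mathbb E\|G\|^2\le\delta\sqrt{2P}.\tag{A.8}$$

Let $A=P\,\mathbb E[F(u)u^T]$ and $B=P\,\mathbb E[G(u)u^T]$. An odd function on $\{\pm e_1,\dots,\pm e_P\}$ is linear. By symmetry in $i$, it follows that

$$\mathbb E[F(u)\mid x_i]=Ax_i/\sqrt K,\qquad\mathbb E[G(u)\mid x_i]=Bx_i/\sqrt K.\tag{A.9}$$

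The matrix $H=A^TB$ satisfies

$$H+I=P^2\,\mathbb E[uf(u)^T]\;\mathbb E[g(v)v^T].$$

Hence $H+I$ has rank at most $m$. The orthogonal projection $Z$ onto its kernel therefore satisfies

$$|\operatorname{tr}(HZ)|\ge P/2.\tag{A.10}$$

Write $Z=Z'+Y$, where $Z'$ retains the entries of magnitude greater than $q^{-1/2}$. We bound the two traces by two different couplings.

*Step 2: Large entries.* Fix a signed permutation matrix $\Pi$. Independently for each $i$, let $y_i=\Pi x_i$ with probability $\rho$, and otherwise draw $y_i$ afresh. Put $v=K^{-1/2}\sum_iy_i$.

Let $G^{(k)}$ be the order-$k$ part of the orthogonal Hoeffding decomposition of $G$, viewed as a function of $K$ independent variables. Then

$$\mathbb E\Delta(u,v)=\sum_k\rho^k\,\mathbb E\langle F(u),G^{(k)}(\Pi x_1,\dots,\Pi x_K)\rangle.$$

By (A.8), every coefficient is at most $\delta\sqrt{2P}$ in magnitude. By (A.9), the coefficient of $\rho$ is $\mathbb E\langle F(u),B\Pi u\rangle=\operatorname{tr}(H\Pi)/P$. Thus (A.7) and Lemma A.2(1) give $|\operatorname{tr}(H\Pi)|\lesssim P\delta\Lambda^2$.

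The rows and columns of $Z$ have norm at most one. Hence the absolute row and column sums of $Z'$ are at most $\sqrt q$. By Birkhoff's theorem, $Z'/\sqrt q$ is a convex combination of signed permutation matrices. Consequently

$$|\operatorname{tr}(HZ')|\lesssim P\sqrt q\,\delta\Lambda^2,\qquad\|Y\|\le1+\sqrt q\le2\sqrt q.\tag{A.11}$$

*Step 3: A random submatrix of $Y$.* Let $a_1,\dots,a_K,a'_1,\dots,a'_K$ be independent and uniform on $[P]$. Let $Y_1$ consist of the rows $a_1,\dots,a_K$ of $Y$.

Apply (F3) to $Y_1^TY_1$ with $r=1$, and to each squared column norm of $Y_1$ with $r=1/q$. Outside the exceptional events, $\|Y_1\|^2\le C_1\Lambda$ and every column of $Y_1$ has squared norm at most $C_1\Lambda/q$. Now condition on $Y_1$ and apply (F3), with $r=C_1\Lambda/q$, to the sum of the outer products of its columns $a'_1,\dots,a'_K$.

It follows that the $K\times K$ matrix

$$R_{ij}=\frac{\sqrt q}{C_1\Lambda}\,Y_{a_ia'_j}$$

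satisfies $\|R\|\le1$ on an event $\mathcal E$, determined by $a,a'$, of probability at least $1-P^{-3}$. Its entries are at most one in magnitude, so $\|R\|\le P$ always.

*Step 4: Small entries.* Given $a,a'$, let $\gamma,\gamma'\in\mathbb R^K$ be jointly Gaussian standard vectors with cross-covariance $R\,1_{\mathcal E}$. For $|\rho|\le1$, set

$$x_i=\operatorname{sign}(\gamma_i)\,e_{a_i},\qquad y_j=\operatorname{sign}\big((\gamma'_\rho)_j\big)\,e_{a'_j}.$$

The resulting $u$ and $v$ both have law $\mu$. Expand $G$ in Hermite polynomials of its Gaussian argument, conditionally on $a'$. This writes $\mathbb E\Delta(u,v)$ as a power series in $\rho$ whose coefficients are at most $\delta\sqrt{2P}$ in magnitude.

Let $F_i(a)$ and $G_j(a')$ be the first-order Hermite coefficients of $F$ and $G$, given the respective supports. The coefficient of $\rho$ is

$$\mathbb E\Big[1_{\mathcal E}\sum_{i,j}R_{ij}\langle F_i(a),G_j(a')\rangle\Big].\tag{A.12}$$

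By (A.7) and Lemma A.2(2), it is $O(\delta\Lambda)$.

Bessel's inequality gives $\mathbb E\sum_i\|F_i\|^2\le\delta\sqrt{2P}$, and likewise for $G$. Since $a$ and $a'$ are independent, Cauchy–Schwarz shows that removing $1_{\mathcal E}$ changes (A.12) by at most $P\cdot P^{-3/2}\cdot\delta\sqrt{2P}\le2\delta$.

By (A.9), $\mathbb E[F_i(a)\mid a_i]=\sqrt{2/(\pi K)}\,Ae_{a_i}$, and likewise for $G$. Without the indicator, (A.12) therefore equals

$$\frac{2K}{\pi P^2}\cdot\frac{\sqrt q}{C_1\Lambda}\,\operatorname{tr}(HY).$$

Hence $|\operatorname{tr}(HY)|\lesssim P\sqrt q\,\delta\Lambda^2$. Together with (A.10) and (A.11), this gives

$$1\lesssim\sqrt q\,\delta\Lambda^2\lesssim\sqrt{c_0},$$

which is false for small $c_0$. □

*F. Proof of Theorem 4.2*

By Theorem 4.1(1), we may assume that $\eta$ is below a small absolute constant. Apply Lemma A.3, doubling both $\delta$ and $\eta$. Put

$$\delta'=\delta\ln(e\eta/\delta)\le\eta,\qquad h=\lfloor b/K\rfloor,\qquad d=Kn.$$

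Choose $h$ disjoint groups of $K$ blocks and identify each with $\mathbb R^d$. Let $f_i,g_i$ be the restrictions of the encoders to group $i$. For a $d\times d$ matrix $R$, define

$$\hat f_i(R)=\mathbb E[f_i(R\gamma)\gamma^T],\qquad\hat g_i(R)=\mathbb E[g_i(R\gamma)\gamma^T].$$

*Step 1: Linear parts.* Suppose $\|R\|_F=1$. The Hermite expansion gives

$$\mathbb E\langle f_i(R\gamma),g_i(R\gamma_\rho)\rangle=\sum_{k\text{ odd}}c_k\rho^k,\qquad\sum_k|c_k|\le1+\eta,$$

where $c_1=\operatorname{tr}(\hat f_i(R)^T\hat g_i(R))$. At $\rho=1/2$ the left side is at least $1/2-\delta$. Thus $c_1/2+(1+\eta-c_1)/8\ge1/2-\delta$, and so $c_1\ge1-3\eta$.

It follows that $\mathbb E\|f_i(R\gamma)-\hat g_i(R)\gamma\|^2\le2(1+\eta)-2c_1\le8\eta$. By orthogonality and scaling, for every $R$,

$$\mathbb E\|f_i(R\gamma)-\hat f_i(R)\gamma\|^2+\|\hat f_i(R)-\hat g_i(R)\|_F^2\le8\eta\|R\|_F^2.\tag{A.13}$$

The same holds with $f$ and $g$ exchanged.

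Next let $\|R\|_F=\|R'\|_F=1$ and let $O$ be orthogonal. The function

$$\rho\mapsto\mathbb E\langle f_i(R\gamma),g_j(R'O\gamma_\rho)\rangle-1_{i=j}\,\rho\operatorname{tr}(R^TR'O)$$

is bounded by $\delta$ on $[-1,1]$. By (A.13), its coefficients of degree at least two are bounded by $8\eta$. Apply Lemma A.2(2), maximize over $O$, and rescale. For all $i,j,R,R'$ we obtain

$$\|\hat f_i(R)^T\hat g_j(R')-1_{i=j}R^TR'\|_*\lesssim\delta'\|R\|_F\|R'\|_F.\tag{A.14}$$

*Step 2: Good subspaces.* Put $A_i=\hat f_i(I)$ and $B_i=\hat g_i(I)$. By (A.13) and (A.14), the positive semidefinite matrix

$$\big|\tfrac12(A_i^TB_i+B_i^TA_i)-I\big|+(A_i-B_i)^T(A_i-B_i)$$

has trace $O(\eta d)$. Let $W_i$ be spanned by eigenvectors for its $\lceil d/2\rceil$ smallest eigenvalues. For unit $x\in W_i$,

$$|\langle A_ix,B_ix\rangle-1|+\|A_ix-B_ix\|^2\lesssim\eta.\tag{A.15}$$

*Step 3: Two different groups.* Fix $i\ne j$. Let $s_l=\langle A_ix_l,B_jy_l\rangle$ be the singular values of the form $\langle A_ix,B_jy\rangle$ on $W_i\times W_j$, with orthonormal singular vectors $x_l,y_l$. By (A.14), $\sum_ls_l\lesssim\delta'd$. We claim that

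$$\sum_ls_l^2\lesssim\eta\delta'd.\tag{A.16}$$

Let $J=\{l:s_l>T\eta\}$, where $T$ is a constant to be chosen. The indices outside $J$ contribute $O(T\eta\delta'd)$ to (A.16). Until the end of this step, sums run over $J$. Put

$$S^2=\sum s_l^2,\qquad R=\sum s_lx_le_l^T,\qquad R'=\sum s_ly_le_l^T,$$

so that $\|R\|_F=\|R'\|_F=S$. Define

$$a_l=A_ix_l,\qquad a'_l=B_ix_l,\qquad\tilde a_l=\hat f_i(R)e_l/s_l,\qquad\tilde a'_l=\hat g_i(R)e_l/s_l.$$

Define $z_l,z'_l,\tilde z_l,\tilde z'_l$ in the same way from $j$, $y_l$ and $R'$.

For any two orthonormal systems $(\xi_l)$ and $(\xi'_l)$, we have $\sum|\xi_l^TX\xi'_l|\le\|X\|_*$. Applying (A.14) with one argument equal to $I$ therefore gives

$$\sum s_l\big(|\langle a_l,\tilde a'_l\rangle-1|+|\langle\tilde a_l,a'_l\rangle-1|+|\langle a_l,\tilde z'_l\rangle|+|\langle\tilde a_l,z'_l\rangle|\big)\lesssim\delta'\sqrt d\,S.\tag{A.17}$$

Next put

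$$t_l=|\langle a_l,a'_l\rangle-1|+\|a_l-a'_l\|^2+|\langle\tilde a_l,\tilde a'_l\rangle-1|+\|\tilde a_l-\tilde a'_l\|^2+|\langle\tilde a_l,\tilde z'_l\rangle|.$$

By (A.13)–(A.15), $\sum s_l^2t_l\lesssim\eta S^2$. Since $s_l>T\eta$ on $J$,

$$\sum s_lt_l\lesssim S^2/T.\tag{A.18}$$

Write $E=\delta'\sqrt d\,S+S^2/T$, and consider the identity

$$\|a_l-\tilde a_l\|^2+\|a'_l-\tilde a'_l\|^2=2\langle a_l-\tilde a_l,\,a'_l-\tilde a'_l\rangle+\|(a_l-a'_l)-(\tilde a_l-\tilde a'_l)\|^2.$$

The inner product on the right expands into four terms, two with each sign. Their deviations from one are controlled by (A.17) and (A.18). The last square is at most $2t_l$. Hence $\sum s_l\|a_l-\tilde a_l\|^2\lesssim E$. The same argument in group $j$ gives $\sum s_l\|z'_l-\tilde z'_l\|^2\lesssim E$.

Finally,

$$s_l=\langle a_l,z'_l\rangle=\langle a_l,\tilde z'_l\rangle+\langle\tilde a_l,z'_l\rangle-\langle\tilde a_l,\tilde z'_l\rangle+\langle a_l-\tilde a_l,\,z'_l-\tilde z'_l\rangle.$$

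Multiplying by $s_l$ and summing gives $S^2\le CE$, with $C$ independent of $T$. Take $T=2C$. Then $S^2\lesssim\delta'^2d\le\eta\delta'd$, which proves (A.16).

*Step 4: Rank.* The bilinear form $\langle\sum_iA_ix_i,\sum_jB_jy_j\rangle$ on $\bigoplus_iW_i$ has rank at most $m$. By (A.15) and the smallness of $\eta$, its trace is at least $hd/4$ and its diagonal blocks have operator norm $O(1)$. By (A.16), its squared Frobenius norm is $O(hd+h^2\eta\delta'd)$. Inequality (5.2) yields

$$m\ge\frac{c\,hd}{1+h\eta\delta'}.$$

Since $hd\ge p/2$ and $d=Kn$, this proves (4.1). □
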